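# THE ISOPERIMETRIC LIMIT OF WASSERSTEIN ALIGNMENT WITH LIPSCHITZ FEATURES IN MULTI-SOURCE PARTIAL DOMAIN ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which classifier is learned when a partial Wasserstein bound for multi-source partial domain adaptation is minimized jointly over the transport plans and over all $L$-Lipschitz feature extractors. We assume that the sources have densities, that the target has a continuous positive density on a bounded Lipschitz domain in $\mathbb R^d$ with $d\ge2$, and that $L\to\infty$ with $L^d$ much smaller than every sample size. The minimizers then converge to the partitions of least density-weighted perimeter under explicit class-mass constraints, provided that some partition of finite perimeter meets these constraints. This holds for generic source mass parameters, and for all parameters if the source classes are separated from one another and from the target. No transport cost survives in the limit. For comparable sample sizes, the restriction on $L$ has the optimal order. Under cluster and overlap assumptions, we also obtain a PAC-Bayes bound with no noncomputable term.

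## 1 INTRODUCTION

A standard way to transfer a classifier to an unlabeled domain is to learn features under which the source and target distributions are close in Wasserstein distance (Shen et al., 2018; Damodaran et al., 2018). When the domains have different label sets, partial optimal transport is used so that irrelevant source samples can stay unmatched. Naram et al. (2025; 2026) justify this approach through bounds on the target loss. They derive from these bounds the WARMPOT and MS-WARMPOT algorithms, the latter for multi-source partial domain adaptation (MSPDA).

These bounds contain a noncomputable term that depends on the feature extractor. Since training changes the features, it also changes this term, and a small objective need not mean a small target loss (Zhao et al., 2019; Johansson et al., 2019). The bounds therefore leave a basic question open: which labeling of the target does alignment select?

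We answer this question for global minimizers over Lipschitz feature extractors of growing capacity. An expressive extractor can send each source class to a single point, and it can send most target inputs to those same points. However, it cannot jump. Between two regions with different predictions lies a layer of width $1/L$ whose features must still be transported. The cost of this layer is proportional to the area of the decision boundary, weighted by the target density. We prove that this mechanism completely describes the limit.

The paper makes the following contributions.

- Under the assumptions of Section 3.1, and for generic mass parameters or separated sources, we identify the limits of near-minimizers exactly. They are the solutions of a constrained isoperimetric problem, whenever its value is finite (Theorem 3.4).
- The result needs only $L^d=o(n)$, where $n$ is the smallest sample size, with no logarithmic factor. If the densities are bounded and every plan transports the whole target, the perimeter stops mattering once $L^d$ exceeds a constant times the total sample size (Theorem 3.5).
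- If the domains share a labeling function and the target classes are clusters that overlap the sources, we remove the noncomputable term from the PAC-Bayes bound, for every $L$ and all sample sizes (Theorem 3.7).
- We give conditions under which alignment recovers the labels across an arbitrarily large shift. We also give conditions under which transport weights cannot tell a target class from an outlier class, and we analyze a modification that addresses this failure (Section 4).

## 2 Literature Review

Wasserstein bounds for domain adaptation were given by Courty et al. (2017), Redko et al. (2017), and Shen et al. (2018), and partial and multi-source partial versions by Naram et al. (2025; 2026). Zhao et al. (2019) and Johansson et al. (2019) exhibit aligned representations that fail on the target. Rakotomamonjy et al. (2022) obtain positive results under a cyclical monotonicity assumption on the representation. The closest work is that of Wu et al. (2019). They bound the target error of a Lipschitz extractor under relaxed alignment, assuming that the source classes are separated and that the target is connected to the source. These works give sufficient conditions or counterexamples. To our knowledge, the minimizers have not been characterized before.

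A preference for boundaries of low density is usually imposed through a separate penalty, as in Shu et al. (2018). Wei et al. (2021) and Cai et al. (2021) analyze consistency penalties under expansion assumptions. Theorem 3.7 and Corollaries 4.1 and 4.3 use their idea of propagating labels by isoperimetry. What is new here is that the Wasserstein objective is itself such a penalty.

Our proof follows the scheme of Modica (1987) and Baldo (1990) for phase transitions. In learning theory, perimeter limits are known for graph total variation (García Trillos & Slepčev, 2016) and for adversarial training (Bungert & Stinson, 2024). The graph result needs a length scale above the connectivity radius $(\log n/n)^{1/d}$. To go below this radius, we use a Peierls-type count of lattice animals. Percolation arguments were used for interface energies on planar Poisson sets by Braides & Piatnitski (2022).

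## 3 Theoretical Results

Section 3.1 defines the empirical objective and the limit problem. Section 3.2 relates their minimizers, and Section 3.3 gives a finite-sample bound.

### 3.1 Problem Setup and Proposed Approach

The sources $P_1,\dots,P_K$ and the target $Q$ are distributions on $\mathbb R^d\times\{1,\dots,D\}$. We use the same symbols for their input marginals, and we set $\bar P=\frac1K\sum_kP_k$. We observe $n_k$ labeled samples $(x_i^{(k)},y_i^{(k)})$ from $P_k$ and $n_t$ unlabeled samples $\tilde x_j$ from $Q$, all independent. The empirical distributions are $\hat P_k$ and $\hat Q$.

Throughout, we assume the following.

- The dimension satisfies $d\ge2$, and the source input distributions have densities.
- The target inputs lie in a bounded open set $\Omega$ with Lipschitz boundary.
- The target density $\rho$ is continuous on $\overline\Omega$, with $0<\rho_{\min}\le\rho\le\rho_{\max}$.

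Label sets, label noise, and domain shifts are otherwise arbitrary.

We represent the labels by the vertices $e_1,\dots,e_D$ of a regular simplex $\Delta\subset\mathbb R^{D-1}$ with unit edges, and we use the Euclidean distance as the loss. The target loss is $L_Q(w)=\mathbb E_Q\|w(X)-e_Y\|$. A hypothesis is a composition $w=g\circ f$, where $f:\mathbb R^d\to\mathbb R^r$ is $L$-Lipschitz, $g:\mathbb R^r\to\Delta$ is $1$-Lipschitz, and $r\ge D-1$. Every $L$-Lipschitz map into $\Delta$ is a hypothesis: take $f=w$ and let $g$ be the projection onto $\Delta$. We write $h_w(x)$ for the label nearest to $w(x)$, with ties broken in a fixed way.

Fix $\alpha_k,\beta_k\in(0,1]$ and $\eta_1,\eta_2\in[0,1]$ with $\eta=\eta_1+\eta_2>0$. A plan for source $k$ is a nonnegative matrix $\Pi^{(k)}$ with total mass $\alpha_k$, row sums at most $1/(\beta_kn_k)$, and column sums at most $1/n_t$. Define

$$C^{(k)}_{ij}=\|w(x_i^{(k)})-e_{y_i^{(k)}}\|+\eta_1\|f(x_i^{(k)})-f(\tilde x_j)\|+\eta_2\|e_{y_i^{(k)}}-w(\tilde x_j)\|,$$

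$$B(w)=\min_{\Pi^{(1)},\dots,\Pi^{(K)}}\Big\{\sum_{k,i,j}\frac{\Pi^{(k)}_{ij}C^{(k)}_{ij}}{K\alpha_k}+\frac12\sum_j\Big|\frac1{n_t}-\bar q_j\Big|\Big\},\qquad \bar q_j=\sum_{k,i}\frac{\Pi^{(k)}_{ij}}{K\alpha_k}.\tag{1}$$

For $\eta_1=\eta_2=1$, the expression in braces is the computable part of the bound of Naram et al. (2026, Theorem 3.2). It consists of weighted source losses, transport costs, and a total variation term. Those authors evaluate it at the plans that minimize the transport costs alone. Their proof applies to any plans, and (1) takes the best ones.

When all $\alpha_k=1$, as in their experiments, the total variation term vanishes. When moreover $K=\beta_1=1$, we obtain metric-loss versions of the objectives of Shen et al. (2018) and Damodaran et al. (2018).

We also allow a small amount of unweighted source loss. For a fixed $\mu\ge0$, let

$$J(w)=B(w)+\frac\mu L\hat R(w),\qquad \hat R(w)=\frac1K\sum_k\mathbb E_{\hat P_k}\min\{1,2\|w(X)-e_Y\|\}.\tag{2}$$

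The case $\mu=0$ is pure alignment.

We now define the limit problem. A *labeling* is a measurable map $h:\mathbb R^d\to\{1,\dots,D\}$. Its perimeter and its energy are

$$\mathrm{Per}(h)=\frac12\sum_y\int_\Omega\rho\,\mathrm d|\nabla\mathbf 1_{\{h=y\}}|,\qquad \mathcal E(h)=\frac\eta4\mathrm{Per}(h)+\mu\bar P(h(X)\ne Y).\tag{3}$$

Here $|\nabla\mathbf 1_A|$ is the total variation measure. For a piecewise smooth labeling, $\mathrm{Per}(h)$ is the integral of $\rho$ over the decision boundary in $\Omega$. We write

$$m_y(h)=Q(h(X)=y),\qquad p_{ky}(h)=P_k(h(X)=Y=y).$$

**Definition 3.1.** A labeling $h$ is *feasible* if there are numbers $v_{ky}\ge0$ such that, for all $k$ and $y$,

$$\sum_yv_{ky}=\alpha_k,\qquad v_{ky}\le m_y(h),\qquad\sum_k\frac{v_{ky}}{K\alpha_k}=m_y(h),\qquad\beta_kv_{ky}\le p_{ky}(h).\tag{4}$$

It is *strictly feasible* if the $v_{ky}$ can be chosen so that the last inequality is strict whenever $v_{ky}>0$. We denote by $\mathcal E^\star$ the infimum of $\mathcal E$ over feasible labelings, and by $\mathcal M$ the set of feasible labelings that attain it.

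When all $\alpha_k=1$, feasibility simply means that $\beta_km_y(h)\le p_{ky}(h)$ for all $k$ and $y$.

**Definition 3.2.** The sources are *separated* if there are pairwise disjoint compact sets $S_1,\dots,S_D$, all disjoint from $\overline\Omega$, such that $X\in S_Y$ almost surely under every $P_k$.

The vector $\beta=(\beta_1,\dots,\beta_K)$ is *regular* if, for every feasible $h$ of finite energy, there are strictly feasible labelings $h_j$ with $Q(h_j\ne h)\to0$ and $\limsup_j\mathcal E(h_j)\le\mathcal E(h)$.

Regularity is generic, whatever the distributions are.

**Lemma 3.3.** *For every $\beta$, the vector $t\beta$ is regular for all but countably many $t\in(0,1)$.*

### 3.2 The Limit of the Minimizers

Let $n$ be the smallest of the $K+1$ sample sizes and let $N$ be their sum. All limits are taken along a sequence in which $L$ and the sample sizes tend to infinity, with everything else fixed. A sequence of data-dependent hypotheses is *near-minimizing* if $J(w)\le\inf J+o_P(1/L)$.

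**Theorem 3.4.** *Assume that $L^d/n\to0$, that $\mathcal E^\star<\infty$, and that either $\beta$ is regular or the sources are separated. Then $\mathcal M$ is nonempty, and the following hold, with convergence in probability.*

1. *$L\inf_wJ(w)\to\mathcal E^\star$.*
2. *Every near-minimizing sequence satisfies $\inf_{h\in\mathcal M}\int\|w-e_h\|\,\mathrm dQ\to0$.*
3. *For every $h\in\mathcal M$, some near-minimizing sequence satisfies $\int\|w-e_h\|\,\mathrm dQ\to0$.*

*If the sources are separated and all $\alpha_k=1$, the same conclusions hold when the plans in (1) are chosen to minimize the transport costs alone, as in MS-WARMPOT.*

The proofs of Lemma 3.3 and Theorem 3.4 are given in Appendices A–D.

Since $|L_Q(w)-Q(h(X)\ne Y)|\le\int\|w-e_h\|\,\mathrm dQ$, the theorem determines the target loss that the bounds leave in their noncomputable term. In particular, every near-minimizing sequence has vanishing target loss *if and only if* the true labeling is, up to $Q$-null sets, the only solution of the isoperimetric problem.

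Neither (3) nor (4) involves a distance between source and target inputs. For separated sources, the solutions on $\Omega$ depend on the sources only through their class frequencies. Moving the source classes, while keeping them separated, changes nothing in the limit.

The next result, proved in Appendix E, shows what happens when the extractor is too expressive for the sample. Let $\omega_d$ be the volume of the unit ball.

**Theorem 3.5.** *Assume that all $\alpha_k=1$, that $\mu=0$, that all input densities are bounded by $M$, and that $L^d\ge2M\omega_dN$. Then, for every strictly feasible $h$, whatever its perimeter, there are hypotheses such that $J(w)=0$ with probability tending to one and $\int\|w-e_h\|\,\mathrm dQ\to0$ in probability.*

For comparable sample sizes, the transition therefore occurs at $L\asymp n^{1/d}$. We do not describe the regime in which $L^d/n$ tends to a small positive constant.

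### 3.3 PAC-Bayes Generalization Bounds

Theorem 3.4 shows that the informative quantity is $L\cdot B(w)$, which measures a perimeter. An isoperimetric inequality can turn this perimeter into a bound on the error.

**Definition 3.6.** Suppose that one labeling $h^\star$ satisfies $Y=h^\star(X)$ almost surely in every domain. Suppose also that the target classes are disjoint open sets $\Omega_y\subseteq\Omega\cap\{h^\star=y\}$, possibly empty, that cover $\Omega$ up to a null set. For $\kappa>0$, the target is *$\kappa$-clustered* if

$$\int_{\Omega_y}\rho\,\mathrm d|\nabla\mathbf 1_A|\ge\kappa\min\{Q(A),Q(\Omega_y\setminus A)\}\quad\text{for all $y$ and all measurable }A\subseteq\Omega_y.\tag{5}$$

For $\theta\in(0,1]$, the sources have *overlap $\theta$* if $\int_{\Omega_y}\min\{\rho,\bar p\}\ge\theta\,Q(\Omega_y)$ for all $y$, where $\bar p$ is the input density of $\bar P$.

Overlap concerns only a fraction of each target class, and different sources may cover different classes.

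**Theorem 3.7.** *Assume that the target is $\kappa$-clustered and that the sources have overlap $\theta$. Fix $L$, the sample sizes, a prior $\pi_0$ over hypotheses, $\lambda>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $\pi$ satisfies*

$$\theta\,\mathbb E_\pi\big[Q(h_W(X)\ne Y)\big]\le\mathbb E_\pi\Big[\hat R(W)+\frac{8L}{\eta\kappa}B(W)\Big]+\frac{\lambda V}8+\frac{D_{\rm KL}(\pi\|\pi_0)+\log\frac1\delta}\lambda,\tag{6}$$

*where $V=\sum_k1/(K^2n_k)+16L^2/(\kappa^2n_t)$.*

The proof is given in Appendix F. Given $\kappa$ and $\theta$, which do not depend on the learned features, every term of (6) is computable. The bound has no explicit dependence on $d$.

## 4 Algorithm: Consequences for MS-WARMPOT

The corollaries in this section hold under the assumptions of Theorem 3.4 and are proved in Appendix G. The first concerns full alignment without overlap, where cluster sizes identify the labels.

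**Corollary 4.1.** *Let $\alpha_k=\beta_k=1$ for all $k$. Let the sources be separated, let the target be $\kappa$-clustered, and let all domains have the same class frequencies $\pi_y>0$. Set $\varepsilon=2\,\mathrm{Per}(h^\star)/\kappa$.*

- *If $\varepsilon<\min_y\pi_y$ and $\varepsilon<\min_{y\ne z}|\pi_y-\pi_z|$, then every near-minimizing sequence satisfies $L_Q(w)\le\varepsilon+o_P(1)$.*
- *If $\pi_y=\pi_z$ for some $y\ne z$, then some near-minimizing sequence has limiting target loss at least $\pi_y$.*

The second concerns partial adaptation. Transport weights allow the source loss to ignore outlier classes, but they equally allow it to ignore a relevant class.

**Corollary 4.2.** *Let $\mu=0$, and let one labeling $h^\star$ be almost surely correct in every domain. Suppose that class $y$ occurs in the target, that class $z$ does not, and that $P_k(Y=z)\ge P_k(Y=y)$ for all $k$. Then some near-minimizing sequence has a positive limiting target loss. If $h^\star\in\mathcal M$, this limit can be taken equal to $Q(Y=y)$.*

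This applies even when the target is exactly a class-balanced source restricted to a proper subset of its classes.

Theorem 3.7 suggests a remedy. The empirical term in (6) is a multiple of $J$ with $\mu=\eta\kappa/8$, so one should add the unweighted source loss with a weight of order $1/L$.

**Corollary 4.3.** *Let $\mu>0$. Suppose that the target is $\kappa$-clustered, that the sources have overlap $\theta$, and that $h^\star$ is feasible. Then every near-minimizing sequence satisfies*

$$L_Q(w)\le\max\Big\{1,\frac{\eta\kappa}{4\mu}\Big\}\frac{\mathrm{Per}(h^\star)}{\theta\kappa}+o_P(1).$$

These corollaries concern global optimization. They do not describe a finite number of gradient steps from pretrained features, nor the auxiliary losses used in practical implementations.

## A Preliminaries

We use compactness, lower semicontinuity, and the coarea formula for functions of bounded variation (Ambrosio et al., 2000). We also use three published results.

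**Extension** (Kirszbraun, 1934). An $L$-Lipschitz map from a subset of $\mathbb R^d$ to a Euclidean space extends to an $L$-Lipschitz map on $\mathbb R^d$. Suppose that some points are labeled, and that points with different labels are at distance at least $1/L$. Extending and projecting onto $\Delta$ gives a hypothesis that equals $e_y$ at every point labeled $y$.

**Compact range** (Dvoretzky et al., 1951). For finitely many finite nonatomic measures $\nu_l$, the set of arrays $(\nu_l(h=y))_{l,y}$, as $h$ ranges over all labelings, is compact.

**Polyhedral approximation** (Baldo, 1990, Lemma 3.1; see also Braides et al., 2017). Call a labeling *polyhedral* if it is constant on each open cell of a finite hyperplane arrangement. Its *interface* is the union of the closed facets that separate different labels. If $\mathrm{Per}(h)<\infty$, there are polyhedral labelings $a_j$ with the following properties:

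- they use only labels with $m_y(h)>0$;
- their interfaces meet $\partial\Omega$ in sets of zero $(d-1)$-dimensional measure;
- they converge to $h$ in measure on $\Omega$, and their unweighted perimeters in $\Omega$ converge to that of $h$.

Since $\rho$ is bounded and continuous, it follows that $\mathrm{Per}(a_j)\to\mathrm{Per}(h)$ (Ambrosio et al., 2000, Theorem 2.39).

Define

$$\Phi_w(x)=\min\Big\{\tfrac12,\ \min_y\|w(x)-e_y\|\Big\}.$$

At most one label $y$ satisfies $\|w(x)-e_y\|<1/2$, and such a label equals $h_w(x)$.

**Lemma A.1.** *Every hypothesis satisfies $C^{(k)}_{ij}\ge\eta\|w(\tilde x_j)-e_{y_i^{(k)}}\|$ and $B(w)\ge\eta\int\Phi_w\,\mathrm d\hat Q$.*

*Proof.* Since $g$ is $1$-Lipschitz and $\eta_1\le1$, the first two terms of $C^{(k)}_{ij}$ sum to at least $\eta_1\|w(\tilde x_j)-e_{y_i^{(k)}}\|$. This gives the first claim.

Since $\sum_j\bar q_j=1$, the total variation term equals $\sum_j(1/n_t-\bar q_j)_+$. Using $\eta\Phi_w\le1$, we obtain

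$$B(w)\ge\sum_j\big[\bar q_j+(1/n_t-\bar q_j)_+\big]\,\eta\Phi_w(\tilde x_j)\ge\eta\int\Phi_w\,\mathrm d\hat Q.\qquad\square$$

**Lemma A.2.** *If $L^d/n\to0$, then $\sup_F|\mathbb E_{\hat P_k}F-\mathbb E_{P_k}F|=o_P(1)$, where $F$ ranges over the $[0,1]$-valued functions that are $4L$-Lipschitz in $x$. The same holds for $\hat Q$ and $Q$.*

*Proof.* Fix $\delta>0$ and a box of probability at least $1-\delta$. Divide the box into $O(L^d)$ cells of diameter at most $\delta/L$, treat its complement as one more cell, and split each cell by label. By the Cauchy–Schwarz inequality, the expected $\ell_1$ distance between the empirical and true cell probabilities is $O(\sqrt{L^d/n})$. Each $F$ varies by at most $4\delta$ on each cell inside the box. Hence the supremum is at most $10\delta+o_P(1)$, and $\delta$ is arbitrary. $\square$

## B The Lower Bound

When $n_t/L^d$ grows slowly, the sample leaves holes of width $1/L$ in which $w$ can oscillate at no empirical cost. The next lemma erases these oscillations.

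**Lemma B.1.** *Assume that $L^d/n_t\to0$. Fix $\delta\in(0,1/10)$ and an open set $\Omega'$ whose closure lies in $\Omega$. Let*

$$\varphi(t)=\tfrac12\big(\min\{t,\tfrac12\}-3\delta\big)_+^2,\qquad u_y=\varphi(\|w-e_y\|).$$

*There is a random variable $Z=o_P(1)$ such that, with probability tending to one, the following holds for all hypotheses simultaneously. There are Lipschitz functions $\tilde u_y$ with $\|\tilde u_y-u_y\|_{L^1(\mathbb R^d)}\le Z$ and*

$$\sum_y\int_{\Omega'}\|\nabla\tilde u_y\|\,\mathrm dQ\le(1+2\delta)L\int\Phi_w\,\mathrm d\hat Q.\tag{7}$$

*Proof.* **Step 1: defective families.** Consider the closed cubes of a grid of side $s=\delta/(L\sqrt d)$ that are contained in $\Omega$. Two cubes are adjacent if they intersect. Call a cube $G$ *bad* if $\hat Q(G)<(1-\delta)Q(G)$, and *good* otherwise.

If $b$ given cubes are all bad, their union satisfies the same inequality. By the Chernoff bound, this has probability at most $p^b$, where

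$$p=\exp(-\delta^2n_t\rho_{\min}s^d/2)\to0.$$

Let $\epsilon=\delta^2\rho_{\min}/\rho_{\max}$. Call a connected family $S$ of cubes *defective* if more than $\epsilon|S|$ of its cubes are bad. A given family of size $l$ is defective with probability at most $(2p^\epsilon)^l$. There are at most $|\Omega|s^{-d}$ cubes, and each belongs to at most $(e3^d)^l$ connected families of size $l$. Set

$$\zeta=2e3^dp^\epsilon\to0,\qquad Z=s^d\sum_{S\text{ defective}}|S|^2.$$

Then $\mathbb EZ\le|\Omega|\sum_{l\ge1}l^2\zeta^l\to0$. Moreover, the probability that some defective family has more than $s^{-1/2}$ cubes is at most $|\Omega|s^{-d}\sum_{l>s^{-1/2}}\zeta^l\to0$. We work on the complementary event, which does not depend on $w$. On it, every defective family has diameter at most $\sqrt{ds}$.

**Step 2: clusters that are not defective.** Fix $w$. The chain rule gives, almost everywhere,

$$\sum_y\|\nabla u_y\|\le L(\Phi_w-3\delta)_+.\tag{8}$$

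Call a cube *active* if $\Phi_w>3\delta$ somewhere on it. Since $\Phi_w$ varies by at most $\delta$ on a cube, $\Phi_w>2\delta$ throughout an active cube. A *cluster* is a maximal connected family of active cubes, which we identify with its union. By (8), the gradients vanish almost everywhere on inactive cubes.

On a good cube $G$,

$$\int_G(\Phi_w-3\delta)_+\,\mathrm dQ\le Q(G)\min_G\Phi_w\le\frac1{1-\delta}\int_G\Phi_w\,\mathrm d\hat Q.$$

Let $S$ be a cluster that is not defective. Its good cubes give

$$\int_S\Phi_w\,\mathrm d\hat Q\ge(1-\epsilon)|S|\cdot2\delta(1-\delta)\rho_{\min}s^d\ge\delta|S|\rho_{\min}s^d.$$

Its bad cubes therefore contribute at most $\frac12\epsilon|S|\rho_{\max}s^d\le\frac\delta2\int_S\Phi_w\,\mathrm d\hat Q$ to $\int_S(\Phi_w-3\delta)_+\,\mathrm dQ$. Since $(1-\delta)^{-1}+\delta/2\le1+2\delta$, we conclude that

$$\sum_y\int_S\|\nabla u_y\|\,\mathrm dQ\le(1+2\delta)L\int_S\Phi_w\,\mathrm d\hat Q.\tag{9}$$

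**Step 3: erasing defective clusters.** Let $S$ be a defective cluster that meets $\Omega'$. For large $L$, every grid cube touching $S$ lies in $\Omega$. Such a cube either belongs to $S$ or is inactive.

Choose a smooth function $\chi$ that equals one near $S$ and is supported in the interior of the union of these cubes. Then $\mathbf 1_S\nabla u_y=\chi\nabla u_y$ almost everywhere. The distributional curl of this field is $\nabla\chi\wedge\nabla u_y=0$. The field is therefore the gradient of a Lipschitz function $u_{y,S}$ on $\mathbb R^d$.

Since $d\ge2$, the complement of the bounding box of $S$ is connected, so we may take $u_{y,S}=0$ there. The sides of this box have length at most $|S|s$. Integrating along coordinate lines, and using $Ls\le1$, gives

$$\|u_{y,S}\|_{L^1}\le|S|s\int_S\|\nabla u_y\|\,\mathrm dx\le|S|s\cdot L|S|s^d\le|S|^2s^d.$$

Set $\tilde u_y=u_y-\sum_Su_{y,S}$, where the sum is over the defective clusters that meet $\Omega'$. Then $\|\tilde u_y-u_y\|_{L^1}\le Z$. For large $L$ the cubes cover $\Omega'$. On $\Omega'$, the gradient of $\tilde u_y$ thus equals $\nabla u_y$ on the clusters that are not defective, and it vanishes almost everywhere else. Summing (9) proves (7). $\square$

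**Proposition B.2.** *Assume that $L^d/n\to0$. Every subsequence has a further subsequence on which the following holds almost surely. Whenever hypotheses satisfy $LJ(w)\le c+o(1)$ along infinitely many indices, with $c<\infty$, some subsequence of them converges in $L^1(Q)$ to $e_h$, where $h$ is feasible and $\mathcal E(h)\le c$.*

*Proof.* Choose the subsequence so that, almost surely, the errors in Lemma A.2 vanish and the conclusion of Lemma B.1 eventually holds with $Z\to0$. By a diagonal argument, we can require this for all rational $\delta\in(0,1/10)$ and for a countable family of sets $\Omega'$ increasing to $\Omega$. Fix such an outcome.

**Compactness and perimeter.** By Lemma A.1, $L\int\Phi_w\,\mathrm d\hat Q$ is bounded. By Lemma A.2, $\int\Phi_w\,\mathrm dQ\to0$. Consequently, in $L^1(\Omega)$,

$$w-e_{h_w}\to0\qquad\text{and}\qquad\tilde u_y-\varphi(\tfrac12)\mathbf 1_{\{h_w\ne y\}}\to0.$$

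By (7), the functions $\tilde u_y$ are bounded in $BV(\Omega')$. Compactness and a diagonal argument over $\Omega'$ give a subsequence on which $h_w$ converges in measure on $\Omega$ to a labeling $h$ of $\Omega$. Lower semicontinuity in (7), together with Lemma A.1, gives

$$\varphi(\tfrac12)\sum_y\int_{\Omega'}\rho\,\mathrm d|\nabla\mathbf 1_{\{h=y\}}|\le\frac{1+2\delta}\eta\liminf LB(w).$$

Let $\Omega'$ increase to $\Omega$ and let $\delta\to0$, so that $\varphi(1/2)\to1/8$. We obtain

$$\tfrac\eta4\mathrm{Per}(h)\le\liminf LB(w).\tag{10}$$

**Source error.** Apply the compact range theorem to the measures $P_k(X\in\cdot\setminus\Omega,\ Y=y)$. After passing to a subsequence, we can define $h$ outside $\Omega$ so that the contribution of $\mathbb R^d\setminus\Omega$ to $p_{ky}(h_w)$ converges to its contribution to $p_{ky}(h)$. The contribution of $\Omega$ converges because the sources have densities. Thus

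$$p_{ky}(h_w)\to p_{ky}(h),\qquad m_y(h_w)\to m_y(h).$$

Since $\min\{1,2\|w-e_y\|\}\ge\mathbf 1_{\{h_w\ne y\}}$, Lemma A.2 gives $\liminf\hat R(w)\ge\bar P(h(X)\ne Y)$. Together with (10), this proves $\mathcal E(h)\le c$.

**Feasibility.** Take optimal plans in (1). Let $\hat v_{ky}$ be the $\Pi^{(k)}$-mass of the pairs $(i,j)$ for which $y_i^{(k)}=y$ and both $w(x_i^{(k)})$ and $w(\tilde x_j)$ are within $1/4$ of $e_y$. A pair that is counted for no label costs at least $\min\{1,\eta\}/4$, by Lemma A.1. Since $B(w)\to0$, we have $\sum_y\hat v_{ky}\to\alpha_k$.

The function $\min\{1,(2-4\|w-e_y\|)_+\}$ is $4L$-Lipschitz and lies between $\mathbf 1_{\{\|w-e_y\|\le1/4\}}$ and $\mathbf 1_{\{h_w=y\}}$. Lemma A.2, the marginal constraints, and the vanishing of the total variation term therefore give

$$\hat v_{ky}\le m_y(h)+o(1),\qquad\beta_k\hat v_{ky}\le p_{ky}(h)+o(1),\qquad\sum_k\frac{\hat v_{ky}}{K\alpha_k}\le m_y(h)+o(1).$$

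Let $v$ be a limit point of $\hat v$. In the limit, both sides of the last inequality sum to one over $y$, so equality holds for each $y$. Hence $v$ satisfies (4). $\square$

## C The Upper Bound

**Proposition C.1.** *Assume that $L^2/n\to0$. Let $h$ be feasible with finite perimeter, and suppose that $h$ is strictly feasible or that the sources are separated. Then there are deterministic hypotheses with $\int\|w-e_h\|\,\mathrm dQ\to0$ and $LJ(w)\le\mathcal E(h)+o_P(1)$. For separated sources, these hypotheses have zero loss on all source samples.*

*Proof.* Write $m_y=m_y(h)$, and let $v$ satisfy (4), strictly in the strictly feasible case. By a diagonal argument, it suffices to prove the claims up to an arbitrarily small fixed error.

**Step 1: exact class masses.** For each $y$ with $m_y>0$, choose a closed cube in $\Omega$, of small side $s$, in which $\{h=y\}$ has positive measure. Let $U$ be the union of these cubes. Then $Q(\{h=y\}\setminus U)<m_y$ for each such $y$.

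The same strict inequalities hold for a sufficiently close polyhedral approximation $a$. The deficits $m_y-Q(\{a=y\}\setminus U)$ are thus nonnegative, and they sum to $Q(U)$. Cut $U$ by parallel hyperplanes into pieces with these masses, and relabel the pieces accordingly. This adds $O(s^{d-1})$ to the perimeter and changes $a$ on a volume $O(s^d)$.

We obtain a polyhedral labeling $a$ with $Q(a=y)=m_y$ for all $y$, for which $Q(a\ne h)$ and $(\mathrm{Per}(a)-\mathrm{Per}(h))_+$ are as small as desired. Let $\Sigma$ be its interface.

**Step 2: the hypothesis.** For separated sources, let $F_y=S_y$. Otherwise, choose compact sets $F_y\subseteq\{h=y\}\setminus\overline\Omega$ whose union carries all but an arbitrarily small part of the source mass outside $\Omega$. This is possible because $\partial\Omega$ is a null set. Let $\Omega^+$ be a neighborhood of $\overline\Omega$ at positive distance from the sets $F_y$.

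Assign label $y$ to $F_y$ and to

$$\{x\in\Omega^+:\ a(x)=y,\ \mathrm{dist}(x,\Sigma)\ge1/(2L)\}.$$

A segment joining points with different values of $a$ meets $\Sigma$. Hence, for large $L$, differently labeled points are at distance at least $1/L$. Let $w=f$ be a Kirszbraun extension.

Apart from a set of volume $O(L^{-2})$, each $x\in\Omega$ is within $2/L$ of at most one hyperplane of the arrangement. Take such an $x$ with $\mathrm{dist}(x,\Sigma)<1/(2L)$. It lies on a segment of length $1/L$ that is normal to $\Sigma$ and bisected by it. The endpoints of this segment are mapped to distinct vertices of $\Delta$, which are at distance one. The Lipschitz condition then forces $w$ to be affine on the segment. Thus, on $\Omega$ outside the exceptional set,

$$\|w(x)-e_{a(x)}\|=\big(\tfrac12-L\,\mathrm{dist}(x,\Sigma)\big)_+.$$

The integral of this profile across $\Sigma$ is $1/(4L)$. Since $\rho$ is continuous and $\Sigma\cap\partial\Omega$ has zero $(d-1)$-dimensional measure,

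$$L\int\|w-e_a\|\,\mathrm dQ\to\tfrac14\mathrm{Per}(a).\tag{11}$$

Since $w$ is deterministic, replacing $Q$ by $\hat Q$ changes the left side by $O_P(L/\sqrt n)=o_P(1)$.

**Step 3: the plans.** Let $\hat m_y=\hat Q(a=y)=m_y+O_P(n^{-1/2})$, and let $\hat p_{ky}=\hat P_k(w(X)=e_y,\ Y=y)$.

- For separated sources, $\hat p_{ky}=P_k(Y=y)+O_P(n^{-1/2})$.
- Otherwise, absolute continuity gives $\hat p_{ky}\ge p_{ky}(h)-\epsilon-o_P(1)$. Here $\epsilon$ can be made arbitrarily small in Steps 1 and 2, and we take it smaller than the slack in (4).

In both cases, $\hat R(w)\le\bar P(h(X)\ne Y)+D\epsilon+o_P(1)$, with $\epsilon=0$ for separated sources.

Let $t$ be the largest number in $[0,1]$ such that

$$t\hat m_y\le m_y\quad\text{and}\quad t\beta_kv_{ky}\hat m_y/m_y\le\hat p_{ky}\qquad\text{for all $k$ and all $y$ with }m_y>0.$$

In both cases, $t=1-O_P(n^{-1/2})$.

For each target sample with $a(\tilde x_j)=y$, spread the mass $tv_{ky}/(n_tm_y)$ uniformly over the samples of source $k$ that are counted by $\hat p_{ky}$. By (4) and the choice of $t$, the row and column constraints hold, and the total mass lies between $\alpha_k-O_P(n^{-1/2})$ and $\alpha_k$. Every pair used so far costs $\eta\|w(\tilde x_j)-e_{a(\tilde x_j)}\|$, and at this stage $\bar q_j=t/n_t$.

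Add the missing mass in any admissible way. This is possible because both sides have total capacity at least $\alpha_k$, and it costs at most $3$ per unit of mass. The total variation term is then at most $1-t$. Hence

$$B(w)\le\eta\int\|w-e_a\|\,\mathrm d\hat Q+O_P(n^{-1/2}).$$

Multiplying by $L$ and using (11) completes the proof. $\square$

## D Proofs of Lemma 3.3 and Theorem 3.4

*Proof of Lemma 3.3.* The pseudometric $Q(h\ne h')$ on labelings is separable, so its topology has a countable base. For each basic open set $\mathcal U$, let $I_{\mathcal U}(t)\in[0,\infty]$ be the infimum of $\mathcal E$ over the labelings in $\mathcal U$ that are feasible for $t\beta$. Each $I_{\mathcal U}$ is nondecreasing. Outside a countable set of values of $t$, all these functions are therefore continuous.

Take such a $t$, a labeling $h$ of finite energy that is feasible for $t\beta$, a basic set $\mathcal U\ni h$, and $\epsilon>0$. For some $t'>t$, there is $h'\in\mathcal U$ that is feasible for $t'\beta$ and satisfies $\mathcal E(h')\le\mathcal E(h)+\epsilon$. This labeling is strictly feasible for $t\beta$. Shrinking $\mathcal U$ and $\epsilon$ proves the lemma. $\square$

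*Proof of Theorem 3.4.* Since $d\ge2$, we have $L^2/n\to0$. Let $h$ be feasible with finite energy. We claim that there are hypotheses with

$$\int\|w-e_h\|\,\mathrm dQ\to0,\qquad LJ(w)\le\mathcal E(h)+o_P(1).\tag{12}$$

For separated sources, this is Proposition C.1. For regular $\beta$, apply that proposition to the labelings $h_j$ of Definition 3.2 and take a diagonal sequence. It follows that $L\inf J\le\mathcal E^\star+o_P(1)$.

Consider a near-minimizing sequence and any subsequence of it. Pass to a further subsequence on which, almost surely, Proposition B.2 applies and $\limsup LJ(w)\le\mathcal E^\star$. By that proposition, every subsequence of these hypotheses has a limit point $e_h$ with $h$ feasible and $\mathcal E(h)\le\mathcal E^\star$. Thus $\mathcal M$ is nonempty, and the distance from $w$ to $\mathcal M$ tends to zero almost surely.

The proposition also gives $\liminf L\inf J\ge\mathcal E^\star$, since otherwise some feasible labeling would have energy below $\mathcal E^\star$. The original subsequence was arbitrary, so claims 1 and 2 follow. Claim 3 follows from (12) and claim 1.

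Finally, suppose that the sources are separated, that all $\alpha_k=1$, and that the plans minimize the transport costs alone. The resulting objective is at least $J$, so Proposition B.2 still applies. It equals $J$ at the hypotheses of Proposition C.1, because their source losses vanish and the total variation term is zero. The same proof therefore works. $\square$

## E Proof of Theorem 3.5

Join two of the $N$ sample inputs whenever their distance is at most $1/L$. The expected number of self-avoiding paths with $l$ edges is at most

$$N^{l+1}(M\omega_dL^{-d})^l\le N2^{-l}.$$

Take $l=\lceil2\log_2N\rceil$. With probability tending to one there is no such path, and every connected component has diameter at most $l/L\to0$.

Fix $\epsilon>0$, and consider only the labels with $m_y(h)>0$. Let $y_0$ be one of them. Choose compact sets $F_y\subseteq\{h=y\}$ such that $\bigcup_y(\{h=y\}\setminus F_y)$ has probability at most $\epsilon$ in every domain. These sets are at positive distance from one another, so eventually no component comes within $1/L$ of two of them.

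Give label $y$ to $F_y$ and to every component that comes within $1/L$ of $F_y$. Give label $y_0$ to the remaining components. Differently labeled points are at distance at least $1/L$, so we obtain a hypothesis $w=f$ by extension. It maps every sample to a vertex, and $\int\|w-e_h\|\,\mathrm dQ\le\epsilon$.

By the law of large numbers applied to the sets $F_y$,

$$\hat Q(w=e_y)\le m_y(h)+\epsilon+o_P(1),\qquad\hat P_k(w(X)=e_y,\ Y=y)\ge p_{ky}(h)-\epsilon-o_P(1).$$

Strict feasibility means that $\beta_km_y(h)<p_{ky}(h)$ for the labels under consideration. For small $\epsilon$, with probability tending to one, every source can therefore absorb all target samples of each label using correctly predicted samples of that label. These plans have zero cost, so $J(w)=0$. Letting $\epsilon\to0$ slowly completes the proof. $\square$

## F Proof of Theorem 3.7

Let $A\subseteq\Omega_y$. The overlap assumption gives $\bar P(A)\ge\theta Q(\Omega_y)-Q(\Omega_y\setminus A)$. Since also $\theta Q(A)\le Q(A)$, we obtain from (5) that

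$$\theta Q(A)\le\bar P(A)+\min\{Q(A),Q(\Omega_y\setminus A)\}\le\bar P(A)+\frac1\kappa\int_{\Omega_y}\rho\,\mathrm d|\nabla\mathbf 1_A|.\tag{13}$$

Let $\psi_y=\min\{1,2\|w-e_y\|\}^2$. Then

$$\mathbf 1_{\{h_w\ne y\}}\le\psi_y\le\min\{1,2\|w-e_y\|\},\qquad\|\nabla\psi_y\|\le8L\Phi_w\ \text{ almost everywhere}.$$

Apply (13) to $A=\{\psi_y>t\}\cap\Omega_y$, integrate over $t\in(0,1)$ using the coarea formula, and sum over $y$. Since source samples in $\Omega_y$ have label $y$, this gives

$$\theta Q(h_w(X)\ne Y)\le H(w):=\mathbb E_{\bar P}\min\{1,2\|w(X)-e_Y\|\}+\frac{8L}\kappa\int\Phi_w\,\mathrm dQ.$$

The statistic $\hat H(w)=\hat R(w)+(8L/\kappa)\int\Phi_w\,\mathrm d\hat Q$ has mean $H(w)$. It is a sum of independent terms that lie in intervals whose squared lengths add up to $V$. Hoeffding's lemma gives $\mathbb E\,e^{\lambda(H(w)-\hat H(w))}\le e^{\lambda^2V/8}$.

Following the standard PAC-Bayes argument (Catoni, 2007), we average over $\pi_0$ and apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-\delta$, every $\pi$ satisfies

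$$\mathbb E_\pi H\le\mathbb E_\pi\hat H+\frac{\lambda V}8+\frac{D_{\rm KL}(\pi\|\pi_0)+\log\frac1\delta}\lambda.$$

Lemma A.1 now yields (6). $\square$

## G Proofs of the Corollaries

By Theorem 3.4, it suffices to prove the corresponding statements about the target errors of the labelings in $\mathcal M$.

*Proof of Corollary 4.1.* Here a labeling is feasible exactly when it is correct on the sources and $m_y(h)=\pi_y$ for all $y$. In particular, $h^\star$ is feasible, and every $h\in\mathcal M$ satisfies $\mathrm{Per}(h)\le\mathrm{Per}(h^\star)$.

Let $\sigma(y)$ be a label to which $h$ assigns the most mass in $\Omega_y$. Every other label occupies at most half the mass of $\Omega_y$. Applying (5) to each of these labels and summing gives

$$Q\big(h(X)\ne\sigma(Y)\big)\le2\,\mathrm{Per}(h)/\kappa\le\varepsilon.$$

Hence $|\pi_z-\sum_{y:\sigma(y)=z}\pi_y|\le\varepsilon$ for every $z$. Since $\varepsilon<\min_z\pi_z$, the map $\sigma$ is onto, and it is therefore a permutation. The gap condition then forces $\sigma$ to be the identity. This proves the first claim.

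If $\pi_y=\pi_z$, exchanging $y$ and $z$ on $\Omega$ maps a solution to another solution. At each point of $\Omega_y\cup\Omega_z$, at least one of the two is wrong. One of them thus has error at least $\pi_y$. $\square$

*Proof of Corollary 4.2.* Suppose first that $h^\star\in\mathcal M$. Let $h'$ equal $z$ on $\Omega\cap\{h^\star=y\}$ and equal $h^\star$ elsewhere. Class $z$ is absent from the target, so $\mathrm{Per}(h')=\mathrm{Per}(h^\star)$, and $v_{kz}=0$ in (4) for $h^\star$. Exchanging $v_{ky}$ and $v_{kz}$ shows that $h'$ is feasible, because

$$\beta_kv_{ky}\le P_k(Y=y)\le P_k(Y=z)=p_{kz}(h').$$

Thus $h'\in\mathcal M$, and its target error is $Q(Y=y)$.

Suppose now that $h^\star\notin\mathcal M$. If some $h\in\mathcal M$ had zero target error, then $h^\star$ would have the same perimeter and the same masses $m_y$ as $h$. Since $p_{ky}(h^\star)\ge p_{ky}(h)$, it would belong to $\mathcal M$. Hence every solution has positive target error. $\square$

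*Proof of Corollary 4.3.* Let $h\in\mathcal M$. The indicators of the labels sum to one, so

$$|\nabla\mathbf 1_{\{h=y\}}|\le\tfrac12\sum_z|\nabla\mathbf 1_{\{h=z\}}|.$$

Apply (13) to $A=\{h\ne y\}\cap\Omega_y$ and sum over $y$. This gives

$$\theta Q(h(X)\ne Y)\le\bar P(h(X)\ne Y)+\frac{\mathrm{Per}(h)}\kappa\le\max\Big\{\frac1\mu,\frac4{\eta\kappa}\Big\}\mathcal E(h).$$

The claim follows from $\mathcal E(h)\le\mathcal E(h^\star)=\frac\eta4\mathrm{Per}(h^\star)$. $\square$
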